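\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\gep}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}

\numberwithin{equation}{section}

\begin{document}

\title{Classical solutions of the Aronsson equation on punctured Carnot groups and the Heisenberg type condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

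\begin{abstract}
We study the Aronsson equation (AE) of a Carnot group of dimension at least two, that is, the subelliptic infinity Laplace equation. We consider nonconstant solutions that are defined everywhere outside the origin and bounded from below. We prove that such a solution of class $C^2$ exists if and only if the group is abelian or of Heisenberg type, and that it is then Kaplan's gauge, up to an additive and a multiplicative constant. No homogeneity, symmetry or growth is assumed, and the step is arbitrary. On the way we obtain two results for viscosity solutions in the same class. In step two they are unique up to these constants. In a group that is neither abelian nor of M\'etivier type, each of them fails to be differentiable, in the Euclidean sense, at some point other than the origin.
\end{abstract}

\subjclass{Primary 35J70; Secondary 35B53, 35H20, 49L25, 53C17.}

\section{Introduction}

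The purpose of this paper is to determine the Carnot groups on which the Aronsson equation has a classical solution that can serve as a global Lyapunov function. We consider the symmetric control system
\begin{equation}\label{eqsystem}
\dot g_t=\sum_{i=1}^m a^i_t\,X_i(g_t),\qquad |a_t|\leq1,
\end{equation}
where $X_1,\dots,X_m$, $m\geq2$, is an orthonormal basis of the first layer of a Carnot group $\G$, and the target is the origin. On a function $U$ the Hamiltonian takes the value $|XU|$, where $XU=(X_1U,\dots,X_mU)$. The Aronsson equation (AE) for the squared Hamiltonian is, up to a factor,
\begin{equation}\label{eqae}
-\Delta_\infty U=0,\qquad \Delta_\infty U:=\tfrac12\langle XU,X|XU|^2\rangle=\sum_{i,j}X_iU\,X_jU\,X_iX_jU .
\end{equation}

Soravia \cite{so} proposed to use (AE) to build feedbacks. Suppose that $U$ vanishes at the origin and is a positive classical solution elsewhere. The feedback $a=-XU/|XU|$ keeps $|XU|$ constant. It therefore steers every point where $XU\neq0$ to the target, in time $U/|XU|$. In \cite{so} such a solution is exhibited for a Heisenberg system defined by a skew symmetric and orthogonal matrix, and for a Grushin system. More generally, Kaplan's gauge
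$$N(x,z)=\left(|x|^4+16|z|^2\right)^{1/4}$$
solves (AE) outside the origin of every group of Heisenberg type, see \cite{ka,bt}. It is natural to ask which other groups carry a classical solution of this kind, explicit or not.

We show that there are none. Let $U$ be a nonconstant viscosity solution of (AE) in $\G\backslash\{0\}$ that is bounded from below. Our main result, Theorem \ref{thmmain}, states that {\it if $U$ is of class $C^2$ outside the commutator subgroup, then $\G$ is abelian or of Heisenberg type, and $U=c+LN$ for two constants $c$ and $L>0$.} Thus the regularity of a single solution determines the group, its metric and the solution itself.

The proof has three parts, and the first two do not need second derivatives. We first show that, in any Carnot group, $U$ grows with the same slope along all horizontal half lines from the origin. Unless $\G$ is abelian or a M\'etivier group, and in particular whenever the step is at least three, $U$ has a corner across one of them. We then prove that in step two $U$ is unique up to constants, hence homogeneous. In groups of Heisenberg type this is a Liouville theorem for viscosity solutions, and it also gives the asymptotic behavior of local solutions at an isolated minimum. Finally, we show that a $C^2$ solution must coincide with the Heisenberg gauge on certain three dimensional subgroups. Different subgroups of this family meet along the center, and their gauges agree there only under the Heisenberg type condition.

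The closest earlier work is that of Balogh and Tyson \cite{bt}. They call a group polarizable if one particular gauge, a power of the fundamental solution of the sub-Laplacian, solves (AE). They prove that groups of Heisenberg type are polarizable and that an anisotropic Heisenberg group is not. The conjecture that there are no further polarizable groups is discussed by Tyson \cite{ty}, who characterizes the Heisenberg type condition, in step two, by differential identities for the explicit function $N$. Our theorem contains the conjectured statement as a special case. Here, however, the solution is arbitrary and is not tied to any linear equation. In Euclidean space, rigidity properties of classical solutions of (AE) go back to Aronsson \cite{ar}, Evans \cite{ev} and Yu \cite{yu}, and isolated singularities were studied by Savin, Wang and Yu \cite{swy}. There the model solution is the distance. This is no longer so in the Heisenberg group, where the distance is not a solution, see Bieske, Dragoni and Manfredi \cite{bdm}. For the basic theory of (AE) in Carnot groups we refer to Bieske and Capogna \cite{bc} and Wang \cite{wa}. We use comparison with cones in the manner of Crandall, Evans and Gariepy \cite{ceg}. Our uniqueness proof is a scale invariant relative of the argument of Armstrong and Smart \cite{as}, and Lemma \ref{lemray} adapts an argument of Hakavuori and Le Donne \cite{hl}.

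The paper is organized as follows. Section 2 sets the notation and introduces a compact class of normalized solutions, which we call potentials. In Section 3 we study potentials near horizontal lines. Section 4 contains the uniqueness theorem and Section 5 the main theorem. In Section 6 we return to control systems and discuss some examples.

\section{Carnot groups and the Aronsson equation}

Let $\G$ be a Carnot group of step $\iota$, with Lie algebra $\fg_1\oplus\dots\oplus\fg_\iota$ and a scalar product on $\fg_1$. We always assume $m=\dim\fg_1\geq2$. We identify $\G$ with its Lie algebra by the exponential map, and denote by $x\in\fg_1$ and $z\in\fg_2$ the first two components of a point $g$. Differentiability and the class $C^2$ refer to these coordinates. The commutator subgroup is $\{x=0\}$. Homogeneity refers to the dilations $\delta_r$.

For $v\in\fg_1$, the left invariant vector field $X_v$ satisfies $X_vx=v$ and $X_vz=\frac12[x,v]$. We view $XU$ as an element of $\fg_1$. For $\zeta\in\fg_2^*$ we define the skew symmetric map $J_\zeta$ of $\fg_1$ by
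$$\langle J_\zeta x,v\rangle=\zeta([x,v]),\qquad\mbox{so that }X(\zeta(z))=\tfrac12J_\zeta x.$$
The minimum time $d(g,h)$ that (\ref{eqsystem}) needs to go from $g$ to $h$ is the Carnot--Carath\'eodory distance, and $B_r(g)$ is the closed ball. We write $d(g)=d(0,g)$ and $S_r=\{d=r\}$. We have $|x|\leq d(g)$, with equality only on $\fg_1$. A {\it geodesic} is a time optimal trajectory, and a {\it ray} is a geodesic defined on $[0,+\infty)$ and starting at $0$. A trajectory is {\it straight} if its control is constant.

\begin{defin}
A group of step two is a {\it M\'etivier group} if $J_\zeta$ is invertible for all $\zeta\neq0$, or equivalently if $[e,\fg_1]=\fg_2$ for all $e\in\fg_1\backslash\{0\}$. It is {\it of Heisenberg type} if $\fg_2$ has a scalar product for which $|J_\zeta x|=|\zeta||x|$ for all $\zeta,x$.
\end{defin}

\begin{exa}\label{exkaplan}
In a group of Heisenberg type, identify $\fg_2$ with its dual and let $F=N^4=|x|^4+16|z|^2$. Then
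$$XF=4|x|^2x+16J_zx,\qquad |XF|^2=16|x|^2F,\qquad |XN|^4=\frac{|x|^4}F.$$
Hence $\langle XF,X(|x|^4/F)\rangle=16|x|^6/F-|x|^4|XF|^2/F^2=0$, and $N$ is a smooth solution of (AE) in $\G\backslash\{0\}$. The same holds for $N=|x|$ in an abelian group.
\end{exa}

Viscosity solutions will always be continuous. We recall Wang's comparison principle \cite{wa}: if $D\subset\G$ is open and bounded, and $u,v\in C(\overline D)$ are a viscosity subsolution and a viscosity supersolution of (\ref{eqae}) in $D$, then $u-v$ attains its maximum on $\partial D$. It has the following known consequence, see also \cite{bdm}.

\begin{prop}\label{propcones}
Let $U$ be a viscosity solution of (AE) in an open set $\Omega$. Let $D\subset\subset\Omega$ be open, $h\notin D$ and $b\geq0$. Then both functions $\pm U-b\,d(h,\cdot)$ attain their maximum over $\overline D$ on $\partial D$.
\end{prop}
\begin{proof}
It suffices to check that $d(h,\cdot)$ is a supersolution away from $h$. Let $\varphi\in C^2$ touch it from below at $g\neq h$, with $X\varphi(g)\neq0$. A geodesic $\gamma:[0,T]\to\G$ from $h$ to $g$ locally maximizes $\varphi(\gamma(T))$ among the trajectories starting at $h$. By the Pontryagin maximum principle it is smooth, and its final control is $X\varphi(g)/|X\varphi(g)|$. Extend $\gamma$ smoothly, with unit speed. Then $\varphi(\gamma(t))-t$ has a local maximum at $T$, where its second derivative is $\Delta_\infty\varphi(g)/|X\varphi(g)|^2$.
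\end{proof}

We apply this on annuli and punctured balls, as in \cite{ceg}. As long as $B_r(h)\subset\Omega$,
\begin{equation}\label{eqconvex}
r\mapsto\max_{B_r(h)}U\ \mbox{ is convex},\qquad r\mapsto\min_{B_r(h)}U\ \mbox{ is concave}.
\end{equation}
If moreover $U\geq0$ in $B_r(h)$, then $U(g)\geq U(h)(1-d(g,h)/r)$ in that ball. In particular a solution is constant near any point of local maximum or minimum. For a nonnegative solution in $\G\backslash\{0\}$ we can let $r\to d(h)$, and obtain
\begin{equation}\label{eqharnack}
U(g)\geq U(h)\left(1-\frac{d(g,h)}{d(h)}\right),\qquad g,h\neq0.
\end{equation}
At points of differentiability this gives the minimum time estimate of \cite{so}, in the form
\begin{equation}\label{eqslope}
|XU|\leq U/d.
\end{equation}

\begin{defin}
A {\it potential} is a nonnegative function $U\in C(\G)$ that is a viscosity solution of (AE) in $\G\backslash\{0\}$ and satisfies $\max_{S_r}U=r$ for all $r\geq0$. The set of potentials is denoted by $\cP$.
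\end{defin}

\begin{lem}\label{lemnormal}
Every nonconstant viscosity solution in $\G\backslash\{0\}$ that is bounded from below has the form $c+LU$, with $c\in\R$, $L>0$ and $U\in\cP$. There is $c_0>0$ such that every $U\in\cP$ is $1$-Lipschitz for $d$ and satisfies
$$c_0\,d\leq U\leq d.$$
The set $\cP$ is compact for locally uniform convergence, and invariant under $U\mapsto U_r:=r^{-1}U\circ\delta_r$.
\end{lem}
\begin{proof}
Let $u$ be such a solution, with $\inf u=0$. Since $\G\backslash\{0\}$ is connected, (\ref{eqharnack}) and a chain of balls give $\min_{S_r}u\geq c_0\max_{S_r}u$. By scaling, $c_0$ depends only on $\G$.

Comparison with a cone gives $u\geq\frac{R-d}{R-r}\min_{S_r}u$ on $\{r<d<R\}$. Letting $R\to+\infty$ we see that $\min_{S_r}u$ is nondecreasing, so that it tends to $\inf u=0$ as $r\to0$. Hence $u$ extends continuously by $u(0)=0$. Comparison with cones with vertex at $0$ now shows that $r^{-1}\max_{S_r}u$ is nondecreasing. By (\ref{eqharnack}), with $g$ on a geodesic from $0$ to $h$, it is also nonincreasing. It is therefore a constant $L>0$, and $u/L\in\cP$. The Lipschitz bound follows from (\ref{eqharnack}), and compactness from the stability of viscosity solutions.
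\end{proof}

\section{Potentials near horizontal lines}

In this section the step is arbitrary. We begin with a one sided version of a fact about blowdowns of geodesics from \cite{hl}. The correction device in the proof is the one used there.

\begin{lem}\label{lemray}
Let $\gamma$ be a ray. The closure of the family $\gamma_r(t)=\delta_{1/r}\gamma(rt)$, $r>0$, for locally uniform convergence, contains a straight ray.
\end{lem}
\begin{proof}
The closure consists of rays and is invariant under rescaling. Choose in it a ray $\eta$ whose horizontal component $x(t)$ spans a subspace $E$ of minimal dimension. Every nonzero linear form on $E$ is unbounded along $x(t)$, since otherwise a limit of $\eta_r$ as $r\to+\infty$ would span a smaller subspace. The curve $\eta$ is also a ray of the Carnot subgroup generated by $E$, so we may assume $E=\fg_1$. We show that, if $\iota\geq2$, the projection of $\eta$ to $\G/\exp\fg_\iota$ is a ray. By iteration $x(t)$ is then a Euclidean ray, and $\eta$ is straight.

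If the projection is not a ray, then $d(\eta(t_0)\exp(-Z))<t_0$ for some $t_0$ and some $Z\in\fg_\iota$. The convex hull of the vectors $\pm(x(t)-x(t_0))$, $t\geq t_0$, is all of $\fg_1$, and $\fg_\iota=[\fg_{\iota-1},\fg_1]$. By Carath\'eodory's theorem we can thus write
$$Z=\sum_{k=1}^n[A_k,x(t_k)-x(t_0)],\qquad t_0\leq t_1\leq\dots\leq t_n,$$
with $n\leq m(m+1)$ and with $A_k\in\fg_{\iota-1}$ as small as we wish. If $A\in\fg_{\iota-1}$ and $g$ has horizontal component $x$, then $\exp(A)\,g\exp(-A)=g\exp[A,x]$, and the last factor is central. We insert in the control of $\eta$ short pieces with displacements $\exp A_n,\dots,\exp A_1$ at time $t_0$, and $\exp(-A_k)$ at time $t_k$. This multiplies the displacement from $t_0$ to $t_n$ by $\exp Z$, at arbitrarily small cost. Starting from $\eta(t_0)\exp(-Z)$, we find $d(\eta(t_n))<t_n$, a contradiction.
\end{proof}

\begin{prop}\label{prophorizontal}
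Every $U\in\cP$ satisfies $U\geq|x|$. In particular $U=|x|$ on $\fg_1$.
\end{prop}
\begin{proof}
For a unit vector $e\in\fg_1$, let $c(e)\in[c_0,1]$ be the largest constant such that $U\geq c(e)\langle x,e\rangle$ on $\G$. Rescaling a sequence of almost extremal points, we find a limit $V=\lim U_{r_k}\in\cP$ and a point $g\in S_1$ such that $V\geq c(e)\langle x,e\rangle$, with equality at $g$. By (\ref{eqharnack}) with $h=g\exp(te)$ and $t>0$ small,
$$V(g)\geq\big(V(g)+c(e)t\big)\big(1-t/d(h)\big).$$
Letting $t\to0$ we get $c(e)\leq V(g)$. This means that $\langle x,e\rangle\geq1=d(g)$ at $g$, so $g=e$. Consequently $c(e)=\inf_{t>0}U(te)/t$. By (\ref{eqharnack}) this quotient is nonincreasing in $t$, and so $c(e)$ is its limit as $t\to+\infty$.

It follows that $c(e)\geq c(e')\langle e,e'\rangle$ for all unit vectors $e,e'$. Then $|c(e)-c(e')|\leq|e-e'|^2/2$, and $c(e)$ is a constant $c$. It remains to prove that $c=1$.

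Let now $V$ be a limit of $U_r$ along a sequence $r\to+\infty$, so that $V=c|x|$ on $\fg_1$. On a geodesic from $0$ to a maximum point of $V$ on $S_R$ we have $V=d$. Letting $R\to+\infty$, we obtain a ray $\gamma$ with $V(\gamma(t))=t$. By Lemma \ref{lemray}, $\gamma_{r_k}(1)$ converges to a unit vector $e\in\fg_1$ for some sequence $r_k$. The functions $V_{r_k}$ are $1$-Lipschitz, and they are equal to $1$ at $\gamma_{r_k}(1)$ and to $c$ at $e$. Hence $c=1$.
\end{proof}

We improve this bound by means of barriers. Let $F$ be a polynomial that is homogeneous of degree $j$, and suppose that the inequality $U^j\geq F$ fails for some potential. Maximize $F/U^j$ over the compact set $\cP\times S_1$. At the maximum, a positive multiple of $F^{1/j}$ touches a potential from below. Thus there are $U\in\cP$ and $g\in S_1$ such that
\begin{equation}\label{eqbarrier}
F>U^j,\qquad F\,\Delta_\infty F-\tfrac{j-1}j|XF|^4\leq0\qquad\mbox{at }g.
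\end{equation}
From now on we fix an auxiliary Euclidean norm on $\fg_2$.

\begin{lem}\label{lemquartic}
There is $c_1>0$ such that $U^4\geq|x|^4+c_1|z|^2$ for all $U\in\cP$.
\end{lem}
\begin{proof}
Let $\zeta\in\fg_2^*$ be so small that $\|J_\zeta\|<4$ and $|\zeta(z)|\leq c_0^2$ on $S_1$. It is enough to prove that $U^4\geq F:=r^4+s^2$, where $r=|x|$ and $s=\zeta(z)$. At a point as in (\ref{eqbarrier}) we have $s\neq0$ because $U\geq r$, and $r\neq0$ because $U\geq c_0$. Set $\ell=|J_\zeta x|^2/r^2\in[0,16)$. From $XF=4r^2x+sJ_\zeta x$ we compute
$$|XF|^2=r^2(16r^4+\ell s^2),\qquad \Delta_\infty F=r^4\left(192r^4+4\ell s^2+\tfrac12\ell^2s^2\right).$$
Therefore
$$F\,\Delta_\infty F-\tfrac34|XF|^4=\tfrac14r^4s^2(16-\ell)\left(2(24-\ell)r^4+\ell s^2\right)>0,$$
which contradicts (\ref{eqbarrier}).
\end{proof}

\begin{thm}\label{thmcorner}
Let $e\in\fg_1$ be a unit vector such that $\ad_e^{\,j-1}\fg_1\neq\fg_j$ for $j=2$ or $j=3$. Then no potential is differentiable at $e$. Such a vector exists unless $\G$ is abelian or a M\'etivier group.
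\end{thm}
\begin{proof}
Choose $\chi\in\fg_j^*\backslash\{0\}$ vanishing on $\ad_e^{\,j-1}\fg_1$, and extend it by zero to the other layers. Define
$$t=\langle x,e\rangle,\qquad \phi(g)=\chi\big(\log(g\exp(-te))\big).$$
The polynomial $\phi$ is homogeneous of degree $j$, and $X_e\phi\equiv0$. For $v\in\fg_1$ orthogonal to $e$,
$$\phi(\exp(te)\exp v)=\chi\big(\exp(t\ad_e)v\big)=0.$$
Hence $X\phi$ and $X_eX\phi$ vanish on the line $\R e$. Since they have degree at most two, they depend only on $(x,z)$. On $S_1$ they are thus $O(\rho)$, where $\rho^2=|x-te|^2+|z|^2$.

We claim that $U^j\geq F:=t^j+\gep\phi$ for all $U\in\cP$, if $\gep>0$ is small. Otherwise, consider a point as in (\ref{eqbarrier}). By Lemma \ref{lemquartic},
$$U-|t|\geq\tfrac14(U^4-|x|^4)+\tfrac12(|x|^2-t^2)\geq c\rho^2 .$$
Here and below $c>0$ does not depend on $\gep$. The inequality $F>U^j$ then gives
$$\gep\phi>c\rho^2,\qquad t^j\geq c_0^j/2.$$
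Since $|XF|^2=j^2t^{2j-2}+\gep^2|X\phi|^2$, we have $\Delta_\infty F=j^3(j-1)t^{3j-4}+O(\gep^2\rho^2)$, and
$$F\,\Delta_\infty F-\tfrac{j-1}j|XF|^4=j^3(j-1)t^{3j-4}\gep\phi+O(\gep^2\rho^2)>0 .$$
This proves the claim. It also holds for $-\phi$, so that $U^j\geq t^j+\gep|\phi|$. If $Z\in\fg_j$ and $\chi(Z)=1$, we obtain
$$U(\exp(sZ)\exp e)^j\geq1+\gep|s|,\qquad s\in\R.$$
As $U(e)=1$, the function $U$ is not differentiable at $e$.

In step two the last assertion is the definition of a M\'etivier group. If $\fg_3\neq0$, take any $\chi\in\fg_3^*\backslash\{0\}$ and define $q(e)\in\fg_1$ by $\langle q(e),v\rangle=\chi([e,[e,v]])$. We need a zero of $q$ on the unit sphere. If there were none, $q/|q|$ would be homotopic to the identity, because $q(e)\perp e$. But this map is even, so its degree is even.
\end{proof}

\section{Uniqueness of the potential in step two}

Throughout this section $\iota\leq2$. We use the classical fact that all geodesics are then normal, so that their controls have the form $a_t=\exp(tJ_\zeta)a_0$, see \cite[Chapters 12 and 13]{abb}.

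\begin{lem}\label{lemstraight}
Let $0=t_0<t_1<\dots$ satisfy $t_{k+1}/t_k\to\kappa\in(1,+\infty)$. If a trajectory $\gamma$ is a geodesic on each interval $[t_{k-1},t_{k+1}]$, then it is straight.
\end{lem}
\begin{proof}
The intervals overlap and the controls are analytic, so a single formula $a_t=\exp(tJ_\zeta)a_0$ holds for all $t\geq0$. Thus $x(t)=t\bar a+O(1)$, where $\bar a$ is the orthogonal projection of $a_0$ on $\ker J_\zeta$. A subsequence of $\delta_{1/t_k}\gamma(t_k\,\cdot)$ converges to a trajectory from $0$ with horizontal component $t\bar a$, that is, to $\exp(t\bar a)$. The limit is a geodesic on $[1,\kappa]$. Hence $|\bar a|=1$ and $a_t\equiv\bar a$.
\end{proof}

\begin{thm}\label{thmunique}
In a Carnot group of step at most two there is at most one potential. In particular every potential is homogeneous of degree one.
\end{thm}
\begin{proof}
Fix $\gep\in(0,1/2)$ and let
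$$R=\max\left\{\frac{U(h)}{V(g)}:\ U,V\in\cP,\ g\neq0,\ d(g,h)\leq\gep V(g)\right\}.$$
The maximum exists by scaling and compactness. We will prove that $R\leq1+\gep$. Taking $g=h$ and letting $\gep\to0$ then gives $U\leq V$ for any two potentials. Given $U,V$, we call {\it extremal} an admissible pair $(g,h)$ with $U(h)=RV(g)$.

{\it Step 1. Every extremal pair satisfies $d(g,h)=\gep V(g)$.} Suppose not, and let $v=V(g)$. In the connected set $\{(g',h'):d(g',h')<\gep v\}$, consider the pairs with $V(g')=v$ and $U(h')=Rv$. They form a nonempty, relatively closed subset. At any such pair, $U$ has a local maximum at $h'$ and $V$ has a local minimum at $g'$. Both functions are then locally constant, so the subset is also open. This is impossible, since it does not contain $(0,0)$.

{\it Step 2. Extremal pairs can be moved forward.} Let $(g,h)$ be extremal. On a geodesic from $g$ to $h$, let $p$ be the point with $d(g,p)=\gep V(g)/4$, and set
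$$b=\frac{V(p)-V(g)}{d(g,p)}\leq1 .$$
As $V$ is $1$-Lipschitz, $d(p,h)<\gep V(p)$. By Step 1, $U(h)<RV(p)$, and so $b>0$. We claim that
\begin{itemize}
\item[(i)] $p$ is the first entry of an extremal pair;
\item[(ii)] $R\leq\gep+1/b$;
\item[(iii)] $V(p)-V(q)\leq b\,d(p,q)$ whenever $d(p,q)\leq\gep V(p)/2$.
\end{itemize}
For $0\leq v\leq V(p)$, let $\rho(v)$ be the distance from $p$ to $\{V\leq v\}$. It is the generalized inverse of the nonincreasing concave function $r\mapsto\min_{B_r(p)}V$, and so it is decreasing and concave. Therefore $\ell(v)=\gep v-\rho(v)$ is strictly increasing and convex. Moreover $\ell(0)<0$ and $\ell(V(g))\geq d(p,h)>0$. Let $v_*\in(0,V(g))$ be the zero of $\ell$, and let $M(r)=\max_{B_r(p)}U$.

For $v\in I:=[v_*,V(p)]$, the ball $B_{\ell(v)}(p)$ lies within distance $\gep v$ of a point where $V=v$. Hence $M(\ell(v))\leq Rv$ on $I$, with equality at the interior point $v=V(g)$. The left hand side is convex by (\ref{eqconvex}), and we conclude that
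\begin{equation}\label{eqaffine}
M(\ell(v))=Rv,\qquad v\in I.
\end{equation}
At $v=V(p)$ this is (i). By (\ref{eqaffine}) the convex function $M$ is strictly increasing on $[0,\gep V(p)]$. So $\ell(v)=M^{-1}(Rv)$ is also concave, and both $\ell$ and $M$ are affine. By Step 1, $\rho(V(g))=d(g,p)$, and therefore $\rho(v)=(V(p)-v)/b$ on $I$. The slope of $M$ is $R/(\gep+1/b)$ and does not exceed $1$, which is (ii). Finally $\rho(v_*)=\gep V(p)/(1+\gep b)>\gep V(p)/2$, and (iii) follows from the formula for $\rho$.

{\it Step 3. Conclusion.} By scaling and compactness we may choose $U,V,g,h,p$ as in Step 2 so that $b$ is maximal. Starting from $g_0=g$, $g_1=p$, we use (i) to repeat Step 2 indefinitely. We obtain points $g_k$ and slopes $b_k\in(0,b]$, with $b_0=b$, such that
$$d_k:=d(g_k,g_{k+1})=\gep V(g_k)/4,\qquad V(g_{k+1})-V(g_k)=b_kd_k .$$
Property (iii) at $g_{k+1}$, with $q=g_{k-1}$, gives
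$$b_{k-1}d_{k-1}+b_kd_k\leq b_k\,d(g_{k-1},g_{k+1})\leq b_k(d_{k-1}+d_k).$$
By induction, $b_k=b$ and $d(g_{k-1},g_{k+1})=d_{k-1}+d_k$ for all $k\geq1$. Join consecutive points by geodesics. The resulting trajectory reaches $g_k$ at a time $t_k$ given by
$$V(g_0)+bt_k=V(g_k)=V(g_0)(1+\gep b/4)^k .$$
By Lemma \ref{lemstraight} it is straight. Proposition \ref{prophorizontal} then yields $V(g_k)\geq t_k-d(g_0)$. Hence $b=1$, and $R\leq1+\gep$ by (ii).
\end{proof}

\begin{cor}\label{corliouville}
A group of step at most two has exactly one potential $U_\G$, and $U_\G=N$ if the group is abelian or of Heisenberg type. Moreover, let $u$ be continuous near $0$, with a strict local minimum there, and a viscosity solution of (AE) in a punctured neighborhood. Then there is $L>0$ such that
$$u=u(0)+L\,U_\G+o(d)\qquad\mbox{as }d\to0 .$$
\end{cor}
\begin{proof}
Let $u\geq0=u(0)$ be a local solution that does not vanish identically near $0$. Inequality (\ref{eqharnack}) holds near $0$. As in Lemma \ref{lemnormal}, there is $L>0$ such that $\max_{S_r}u=Lr$ for small $r$, and $u$ is $L$-Lipschitz near $0$. So the family $u_r/L$ is relatively compact as $r\to0$, and all its limits are potentials.

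One such $u$ is the absolutely minimizing Lipschitz extension of $d$ from $\{0\}\cup S_1$ to $B_1(0)$, see \cite{ju,bc,wa}. It is positive on $\{0<d\leq1\}$ along any geodesic from $0$ to $S_1$, by the strong minimum principle. Thus $\cP\neq\emptyset$. The statements now follow from Theorem \ref{thmunique}, Example \ref{exkaplan} and Proposition \ref{prophorizontal}.
\end{proof}

The next fact will be needed in the following section.

\begin{lem}\label{lemcontact}
If $U\in\cP$ and $U(g)=d(g)$, then $g\in\fg_1$.
\end{lem}
\begin{proof}
Let $T=d(g)>0$ and let $\gamma$ be a geodesic from $0$ to $g$, extended analytically to $[0,+\infty)$. Then $U(\gamma(t))=t$ on $[0,T]$. Set $p=\gamma(3T/4)$. The convex function $r\mapsto\max_{B_r(p)}U-U(p)-r$ is nonpositive on $[0,3T/4]$ and vanishes at $T/4$. So it vanishes identically, and some $g'\in B_{3T/4}(p)$ satisfies $U(g')=d(g')=3T/2$. Following $\gamma$ up to $p$, and then a geodesic to $g'$, we obtain a geodesic. By analyticity $g'=\gamma(3T/2)$. Iterating, $\gamma$ is a ray, and it is straight by Lemma \ref{lemstraight}.
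\end{proof}

\section{Classical solutions and groups of Heisenberg type}

We can now state the main result.

\begin{thm}\label{thmmain}
Let $\G$ be a Carnot group of dimension at least two, with any scalar product on its first layer. Let $U$ be a nonconstant viscosity solution of (AE) in $\G\backslash\{0\}$ that is bounded from below and of class $C^2$ in $\{x\neq0\}$. Then $\G$ is abelian or of Heisenberg type, and $U=c+LN$ with $c\in\R$, $L>0$. Conversely, in these groups $N$ is a smooth solution in $\G\backslash\{0\}$.
\end{thm}

By Lemma \ref{lemnormal} we may take $U\in\cP$. The abelian case is covered by Corollary \ref{corliouville}. In view of Theorems \ref{thmcorner} and \ref{thmunique}, we assume for the rest of the section that $\G$ is a M\'etivier group and that $U$ is homogeneous. For $x\neq0$ we define
$$W_x:\fg_2^*\to\fg_2,\qquad W_x\zeta=[x,J_\zeta x].$$
Since $\zeta'(W_x\zeta)=\langle J_{\zeta'}x,J_\zeta x\rangle$, this map is symmetric and positive definite. The group is of Heisenberg type exactly when $W_e$ is the same for all unit vectors $e$. We will compare $U$ with the function
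$$K(x,z)=\left(|x|^4+16|x|^2\,\Pi(x,z)\right)^{1/4},\qquad \Pi(x,z)=(W_x^{-1}z)(z),$$
which is smooth and homogeneous of degree one on $\{x\neq0\}$.

We work on the cross section $\Sigma=\{|x|=1\}$, and extend functions on $\Sigma$ with homogeneity zero. At a point of $\Sigma$, the projection of the vector $X_\xi$ to $\Sigma$ along the dilations is
\begin{equation}\label{eqproject}
\dot x=\xi-\langle\xi,x\rangle x,\qquad\dot z=\tfrac12[x,\xi]-2\langle\xi,x\rangle z .
\end{equation}

\begin{prop}\label{prophessian}
The function $w=\log U-\log K$ vanishes on $\Sigma\cap\{z=0\}$, together with its derivatives of first and second order.
\end{prop}
\begin{proof}
By Proposition \ref{prophorizontal}, $U=|x|$ and $\partial_zU=0$ on $\{z=0\}$. So we only need to show that $Q_x:=\partial_z^2U(x,0)$ is equal to $8W_x^{-1}$ for $|x|=1$.

With $\xi=XU=\nabla_xU+\frac12J_{\partial_zU}x$, formula (\ref{eqproject}) defines a $C^1$ vector field on $\Sigma$. It vanishes on $\{z=0\}$, and by (AE) it has $|XU|$ as a first integral. Its linearization at $(x,0)$ is block triangular, with diagonal blocks $0$ and $\frac14W_xQ_x-2I$. The second block is diagonalizable over $\R$, because $Q_x$ is symmetric and $W_x$ is positive definite.

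Suppose that this block is not zero. By the stable manifold theorem \cite[Chapter IX]{ha}, a nonzero real eigenvalue gives a nonconstant orbit that tends to $(x,0)$ in forward or backward time. On this orbit $z\neq0$ and $|XU|=1$. By (\ref{eqslope}) we have $U=d$ there, which contradicts Lemma \ref{lemcontact}.
\end{proof}

We collect some expansions of $K$. Write $\Gamma(f,\tilde f)=\langle Xf,X\tilde f\rangle$, $k=\log K$, and
\begin{equation}\label{eqlog}
\cA[u]:=e^{-3u}\Delta_\infty e^u=\Delta_\infty u+|Xu|^4=\tfrac12e^{-2u}\,\Gamma\big(u,|Xe^u|^2\big).
\end{equation}
The linearization of $\cA$ at $k$ is
$$\mathcal Lf=\tfrac12K^{-2}\,\Gamma(|XK|^2,f)+\Gamma(k,\Gamma(k,f))+3|Xk|^2\,\Gamma(k,f).$$
On $\Sigma$ we have $K=1+4\Pi+O(|z|^4)$. Using Euler's identity for the radial derivative, we find
\begin{gather*}
XK=x+4J_{W_x^{-1}z}x+O(|z|^2),\qquad\langle XK,x\rangle=1-12\Pi+O(|z|^4),\\
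|XK|^2=1-8\Pi+O(|z|^3),\qquad X|XK|^2=-8J_{W_x^{-1}z}x+O(|z|^2).
\end{gather*}
For $\xi=Xk$, formula (\ref{eqproject}) thus gives $\dot x=O(|z|)$ and $\dot z=O(|z|^2)$. So $\Gamma(k,\cdot)$ raises by one the order of vanishing on $\{z=0\}$ of a smooth function of degree zero, and it does not lower that of any smooth function. It follows that on $\Sigma$, for every smooth function $f$ of degree zero and every quadratic form $q_1(z)$,
\begin{equation}\label{eqexpand}
\cA[k]=O(|z|^3),\qquad\mathcal Lf=O(|z|),\qquad\mathcal Lq_1=-4q_1+O(|z|^3).
\end{equation}

The following proposition is the core of the proof. The contact between $U$ and $K$ propagates from the first layer along certain Heisenberg subgroups, although these need not be fixed by any symmetry of $\G$.

\begin{prop}\label{propsubgroup}
Let $e_1,e_2\in\fg_1$ be orthonormal, and let $\zeta\in\fg_2^*$ satisfy $J_\zeta e_1=e_2$, $J_\zeta e_2=-e_1$. Set $P=\operatorname{span}\{e_1,e_2\}$ and $Z=[e_1,e_2]$. Then $U(x,sZ)=K(x,sZ)$ for all $x\in P\backslash\{0\}$ and $s\geq0$.
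\end{prop}
\begin{proof}
Notice that $\zeta(Z)=1$. Let $H$ be the part of the subgroup $P\oplus\R Z$ where $x\neq0$. Set $r=|x|$, $s=\zeta(z)$ and $\theta=s/r^2$. Near $H\cap\Sigma$ we use the coordinates $(\alpha,\theta,y)$ on $\Sigma$, with $y=(x',z')\in P^\perp\times\ker\zeta$, defined by
$$x=\sqrt{1-|x'|^2}\,(\cos\alpha\,e_1+\sin\alpha\,e_2)+x',\qquad z=\theta Z+z' .$$
For a number $\gep>0$ to be chosen, let $q(y)=|z'|^2+\gep|x'|^2$.

{\it Step 1. The equation near $H$.} Let $\mathcal I$ be the ideal of smooth functions near $H$ that vanish on $H$ together with their differential. Let $\mathcal E$ be the class of functions that are equal, modulo $\mathcal I$, to a smooth function of $(r,s)$. For $f\in\mathcal E$ we have $Xf\in P$ on $H$. The vector field $\Gamma(f,\cdot)$ is thus tangent to $H$, and it maps $\mathcal I$ into itself. Moreover $|J_\zeta x|^2-r^2\in\mathcal I$, since $P$ and $P^\perp$ are invariant under $J_\zeta$. Consequently $\mathcal E$ is closed under $\Gamma$, and for functions of $(r,s)$
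$$\Gamma(F,\tilde F)\equiv F_r\tilde F_r+\tfrac14r^2F_s\tilde F_s\quad\mbox{modulo }\mathcal I .$$
The vector $\hat z=z-sW_x\zeta/|J_\zeta x|^2$ belongs to $\ker\zeta$ and vanishes on $H$, and we have $\Pi(x,z)=s^2/|J_\zeta x|^2+\Pi(x,\hat z)$. Hence $K^4\equiv r^4+16s^2$.

For $b,\nu\in\R$ consider the test function
$$\varphi=k+b\theta+\nu q\equiv\log r+f(\theta),\qquad f(\theta)=\tfrac14\log(1+16\theta^2)+b\theta .$$
Put $\kappa=\frac14+4\theta^2$, so that $f'=2\theta/\kappa+b$. On $\Sigma$ we find
$$\Gamma(\varphi,\theta)\equiv\kappa b,\qquad\Gamma(\varphi,\varphi)\equiv E:=\frac1{4\kappa}+\kappa b^2,\qquad\cA[\varphi]\equiv\kappa b\left(Ef'+\tfrac12E'\right),$$
where the last identity comes from (\ref{eqlog}). Therefore
\begin{equation}\label{eqtest}
\Gamma(\varphi,\theta)=\kappa b+O(|y|^2),\qquad\cA[\varphi]=-\frac\theta{2\kappa}\,b+O(b^2)+\mathcal R .
\end{equation}
Here the term $O(b^2)$ depends only on $(\theta,b)$, while $\mathcal R$ is smooth in $(\alpha,\theta,y,b,\nu)$ and $\mathcal R=O(|y|^2)$.

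{\it Step 2. There are $\gep,\Lambda_0>0$ such that, for $\sigma=\pm1$ and $\nu=\sigma\Lambda_0$,}
\begin{equation}\label{eqremainder}
\sigma\mathcal R\leq\tfrac1{16}\Lambda_0q+o(q)\qquad\mbox{as }(\theta,y,b)\to0 .
\end{equation}
Since $D_y^2\mathcal R$ is continuous, it suffices to consider $\theta=b=0$. Then $z=z'$ and $\mathcal R=\cA[k+\nu q]$ is a polynomial in $\nu$ whose coefficients are $O(|y|^2)$. By (\ref{eqexpand}),
$$\sigma\mathcal R=\Lambda_0\mathcal Lq+O(\Lambda_0^2|y|^2)+O(|y|^3),\qquad\mathcal L|z'|^2=-4|z'|^2+O(|y|^3).$$
The function $\mathcal L|x'|^2$ belongs to $\mathcal I$ and vanishes for $z'=0$, so it is $O(|z'||y|)$. For small $\gep$, with constants independent of $\gep$, we get
$$\mathcal Lq\leq-4|z'|^2+C\gep|z'||y|+O(|y|^3)\leq C'\gep^2|x'|^2+O(|y|^3)\leq C'\gep q+O(|y|^3).$$
We obtain (\ref{eqremainder}) by fixing first $\gep$ and then $\Lambda_0$ small enough.

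{\it Step 3. A measure of the loss of contact.} Let $\theta_0\geq0$ be the supremum of the numbers $\bar\theta$ such that $w=0$ and $dw=0$ on $\{y=0,\ 0\leq\theta\leq\bar\theta\}$. We have to show that $\theta_0=+\infty$, so suppose that it is finite. On the circle $\{y=0,\ \theta=\theta_0\}$ we have
\begin{equation}\label{eqflat}
w=0,\qquad dw=0,\qquad\partial_\theta\,dw=0 .
\end{equation}
This follows from the continuity of the second derivatives if $\theta_0>0$, and from Proposition \ref{prophessian} if $\theta_0=0$. Choose $\delta,\Lambda>0$ such that $|D_y^2w(\eta,\eta)|\leq\Lambda q(\eta)$ for all vectors $\eta$, on the set $\{|y|\leq\delta,\ |\theta-\theta_0|\leq\delta\}$. If $\theta_0=0$, Proposition \ref{prophessian} allows us to take $\Lambda=\Lambda_0$, and we do so. Define
$$\mu(\theta)=\max\left\{\sigma w(\alpha,\theta,y)-\Lambda q(y):\ \sigma=\pm1,\ \alpha\in\R,\ |y|\leq\delta\right\}\geq0 .$$
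This function is Lipschitz continuous, and $\mu(\theta_0)=0$.

For $\theta>\theta_0$ let $(\sigma,\alpha,y)$ be any maximizer. Keeping $\alpha$ and $\theta$ fixed, the bound on $D_y^2w$ gives
$$\mu+\Lambda q(y)=|w(y)|\leq2|w(y/2)|+|w(0)|+\tfrac14\Lambda q(y)\leq3\mu+\tfrac34\Lambda q(y).$$
Hence
\begin{equation}\label{eqclose}
\Lambda q(y)\leq8\mu(\theta).
\end{equation}
In particular $y\to0$ as $\theta\to\theta_0$, and the maximum is interior. Set $\beta=\sigma\partial_\theta w(\alpha,\theta,y)$. Then $\mu'(\theta)=\beta$ wherever $\mu$ is differentiable. Let $Y$ be the vector (\ref{eqproject}) at the maximum point, for $\xi=X\log U$. As $\theta\to\theta_0$, uniformly over all maximizers,
\begin{equation}\label{eqorders}
\beta=o(\theta),\qquad|Y|=O(\theta),\qquad|\partial_\theta\,dw|=o(1).
\end{equation}
If $\theta_0>0$, this is clear from (\ref{eqflat}). If $\theta_0=0$, Proposition \ref{prophessian} gives $\mu+\Lambda q=|w|=o(\theta^2+q)$, so that $\mu=o(\theta^2)$ and $|y|=o(\theta)$. Then (\ref{eqorders}) holds because $dw=o(|z|)$ and $Y=O(|z|)$.

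{\it Step 4. A differential inequality for $\mu$.} Regard $\beta$ as a constant. Take $b=\sigma\beta$, $\nu=\sigma\Lambda$ in Step 1, and set $\psi=\sigma w-\Lambda q-\beta\theta$. Then $\log U=\varphi+\sigma\psi$. At the maximum point $d\psi=0$, and $D^2\psi\leq0$ on the kernel of $d\theta$. The equation $\cA[\log U]=0$ becomes there
$$\sigma\cA[\varphi]+D^2\psi(Y,Y)=0 .$$
Write $Y=Y'+\tau\partial_\theta$, with $d\theta(Y')=0$. By (\ref{eqtest}), $\tau=\Gamma(\varphi,\theta)=O(|\beta|+q)$. Since $\partial_\theta\,d\psi=\sigma\partial_\theta\,dw$, we deduce from (\ref{eqorders}) that
$$D^2\psi(Y,Y)\leq\tau\,D^2\psi(\partial_\theta,Y+Y')\leq o(\theta)(|\beta|+q).$$
Combining this with (\ref{eqtest}) and $\beta=o(\theta)$, we arrive at
\begin{equation}\label{eqkey}
\frac\theta{2\kappa}\,\beta\leq\sigma\mathcal R+o(\theta)(|\beta|+q).
\end{equation}

If $\theta_0>0$, then (\ref{eqkey}) and (\ref{eqclose}) give $\mu'\leq C\mu$ almost everywhere in a right neighborhood of $\theta_0$. If $\theta_0=0$, then $\kappa\to1/4$. In this case (\ref{eqkey}), (\ref{eqremainder}) and (\ref{eqclose}) give $\theta\mu'\leq\Lambda q/8\leq\mu$ for almost all small $\theta$. So $\mu/\theta$ is nonincreasing, and it tends to $0$ as $\theta\to0$.

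In both cases $\mu=0$ in a right neighborhood of $\theta_0$. There $|w|\leq\Lambda q$, so that $w$ and $dw$ vanish for $y=0$. This contradicts the definition of $\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Fix $z\neq0$. Let $e$ be a critical point of $\Pi(\cdot,z)$ on the unit sphere of $\fg_1$, and let $\zeta=W_e^{-1}z$. The derivative of $\Pi(\cdot,z)$ at $e$ in the direction $v$ is $-2\langle J_\zeta e,J_\zeta v\rangle$, and it vanishes for all $v\perp e$. Hence $J_\zeta^2e=-\omega^2e$, where $\omega=|J_\zeta e|>0$. Proposition \ref{propsubgroup} applies to $\zeta/\omega$, with $e_1=e$ and $e_2=J_\zeta e/\omega$. Since $z=W_e\zeta=\omega[e_1,e_2]$, it gives
$$U(re,z)^4=K(re,z)^4=r^4+16\,\Pi(e,z),\qquad r>0.$$
By continuity, $U(0,z)^4=16\,\Pi(e,z)$.

This holds both at a maximum and at a minimum point of $\Pi(\cdot,z)$ on the unit sphere. So $\Pi(e,z)$ does not depend on the unit vector $e$. As $z$ is arbitrary, neither does $W_e$, and $\G$ is of Heisenberg type for the scalar product $|z|^2=\Pi(e,z)$. Then $U=N$ by Corollary \ref{corliouville}. The converse is Example \ref{exkaplan}.
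\end{proof}

\section{Some consequences for control systems}

\subsection{Vector fields defined by a skew symmetric matrix.}

Let $B\neq0$ be a skew symmetric $m\times m$ matrix. In $\R^{m+1}$ consider the system
\begin{equation}\label{eqmatrix}
\dot x=a,\qquad\dot z=\langle Bx,a\rangle,\qquad|a|\leq1 .
\end{equation}
It comes from a group of step two with $J_\zeta=2\zeta B$. The example in \cite[Section 5.1]{so} is the case where $B$ is orthogonal. The previous results show that this assumption is necessary, up to a scalar factor.

\begin{prop}
System (\ref{eqmatrix}) has exactly one potential $U$. If $B^2=-\lambda^2I$ for some $\lambda>0$, then $U=(|x|^4+4z^2/\lambda^2)^{1/4}$. For every other $B$, the function $U$ is not of class $C^2$ in $\{x\neq0\}$. If $B$ is singular, $U$ is not differentiable at any point $(x,0)$ with $x\in\ker B\backslash\{0\}$.
\end{prop}
\begin{proof}
Apply Corollary \ref{corliouville}, Theorem \ref{thmmain} and Theorem \ref{thmcorner} with $j=2$.
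\end{proof}

\subsection{Systems with a tangent group.}

Since Theorem \ref{thmmain} does not assume homogeneity, it applies to blowup limits. Let $\sigma_1,\dots,\sigma_m$ be smooth vector fields near the origin of $\G$, such that $r(\delta_{1/r})_*\sigma_i\to X_i$ in $C^1_{loc}$ as $r\to0$. Every linearly independent H\"ormander family has this form near a regular point, in privileged coordinates, with $\G$ its tangent group \cite{be}.

\begin{prop}
Let $U$ be a $C^3$ solution of (AE) for the fields $\sigma_i$ in a punctured neighborhood of $0$, with $C^{-1}d\leq U\leq Cd$. Suppose that, as $r\to0$, the functions $U_r$ stay bounded in $C^3$ on compact subsets of $\G\backslash\{0\}$. Then $\G$ is abelian or of Heisenberg type, and every limit of $U_r$ as $r\to0$ is a positive multiple of $N$.
\end{prop}
\begin{proof}
The function $U_r$ solves (AE) for the rescaled fields. Every sequence $r\to0$ has a subsequence along which $U_r$ converges in $C^2_{loc}(\G\backslash\{0\})$. The limit is a classical solution of (\ref{eqae}) comparable with $d$, and Theorem \ref{thmmain} applies.
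\end{proof}

\begin{rem}
The feedback construction of \cite{so} also works with supersolutions, and our results put no restriction on those. They do not cover the Grushin system, which is not a group. We also leave open whether a group that is not of Heisenberg type can have a classical solution with an isolated minimum in a small punctured ball, when no bounds on its rescalings are imposed.
\end{rem}

\end{document}
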